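# Which Reweightings Allow Fairness Beyond the Training Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal, Deng, Jana, Wing and Hsu proposed training classifiers to be accurate and fair under every reweighting in a set $\mathcal W$. We determine for which sets this can be achieved on the population from a small sample. Two kinds of sets were known to work: sets of small capacity, and boxes, in which each weight varies independently in an interval. We prove that every convex set of bounded weights that works is approximately a combination of the two. The sample complexity is governed by the dimension of the hypothesis class plus the *box entropy* of $\mathcal W$, the logarithm of the number of boxes needed to cover $\mathcal W$ while staying close to it. Reweighting the training data attains the upper bound. Conversely, on a finite domain $Z$, any learner that reaches accuracy $\varepsilon$ from $m$ samples yields, for every integer $r\ge1$, a cover of accuracy $O(r\varepsilon)$ and entropy $m^{1+1/r}\,\mathrm{poly}(\log m,\log|Z|,1/\varepsilon)$.

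## 1 Introduction

A classifier that is fair on one population can be unfair on a similar one. Mandal et al. [1] showed that a mild reweighting of the COMPAS data raises the demographic parity gap of a fair classifier from $0.02$ to $0.2$. Their remedy is to choose a set $\mathcal W$ of weights and minimize the worst weighted loss, subject to fairness under every weight in the set. Their guarantees concern the training examples. This leaves open which sets $\mathcal W$ admit guarantees on the population, and whether another method could handle more of them.

The usual measures of capacity do not answer these questions. Suppose individuals have $k$ binary features and a protected attribute, and each weight may vary freely in $[1,2]$. This set has capacity exponential in $k$, yet robustness to it costs only a constant factor in samples. Now require the weights to ignore the protected attribute. The set becomes smaller, but learning needs $2^{\Omega(k)}$ samples (Section 4). We show that the relevant difference is that the first set is a box, while the second can only be assembled from very many boxes.

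**Contributions**:

- We define box entropy and show that the program of [1] succeeds once the sample size exceeds, up to factors depending on the accuracy and the weight bound, the box entropy plus the dimension of the hypothesis class (Theorem 1).
- Our main result is the converse, for every convex set of bounded weights and every algorithm (Theorem 2). If learning is possible from few samples, then $\mathcal W$ is approximately a union of few boxes. The fairness constraint alone forces the same structure on the weights, normalized within groups.
- We deduce that learnability is preserved under composition of shifts. We also make precise a trade-off between robustness and accuracy observed in [1].

**Related Work**: Fairness under shift has been studied for particular models, including covariate shift [2] and changes in group proportions [3]. Sample bounds for broad classes of shifts come in two kinds. The first pays for the capacity of a class of subgroups or weights [4, 5]. The second uses a dual formula specific to a box or a divergence ball [6, 7, 8]. Sensitivity analysis combines a parametric model with a box [9]. These results give sufficient conditions, with lower bounds for particular sets. We know of no earlier structural condition that is necessary for arbitrary sets of weights.

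The closest general results concern other tasks. Fat-shattering dimension decides when an integral probability metric can be estimated [10]. In property testing, subcubes are known to be easy despite their large VC dimension [11, 12], and structure theorems are known under the uniform distribution [13, 14].

In terms of technique, Theorem 1 uses standard empirical process theory. The converse borrows moment matching [15, 16], the pinning lemma [17, 18], Marton's coupling [19] and Maurey's sampling argument [20]. Indexing a cover by small samples also underlies the container method [21, 22]. The main new step is Lemma 3, which produces the boxes.

## 2 Problem and Definitions

Let $Z$ be a finite set of individuals, divided into groups $0$ and $1$, and fix a member $z_a$ of each group $a$. Our bounds depend on $|Z|$ only through $b=\ln(2|Z|)$. The learner sees independent examples $(z,y(z))$, where $z\sim P$, and both $P$ and $y:Z\to\{0,1\}$ are unknown. Individuals with the same features may have different labels. We write $P[f]$ for an expectation, $e_z$ for a point mass, and $c,C$ for positive absolute constants.

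The hypothesis class $\mathcal H\subseteq[0,1]^Z$ contains a constant function and has pseudo-dimension at most $d$, where $1\le d\le|Z|$. For binary hypotheses, pseudo-dimension is VC dimension. A randomized classifier is a function $p$ in the closed convex hull of $\mathcal H$, and $p(z)$ is its probability of accepting $z$.

The known set $\mathcal W$ is a compact convex set of positive functions on $Z$, with $w(z)\le\Lambda w(z')$ for all $z,z'$. A weight $w$ turns $P$ into $P_w(z)=w(z)P(z)/P[w]$. Dividing each $w$ by $w(z_0)$ preserves $P_w$ and convexity. So we assume $w(z_0)=1$, and hence $\mathcal W\subseteq[1/\Lambda,\Lambda]^Z$.

Let $R_a(w)=P_w[p\mid\text{group }a]$ be the weighted acceptance rate of group $a$. The robust error and the robust demographic parity gap are
$$\mathrm{Err}_P(p)=\max_{w\in\mathcal W}P_w[|p-y|],\qquad \mathrm{Gap}_P(p)=\max_{w\in\mathcal W}|R_0(w)-R_1(w)|.$$
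This is the gap of the averaged prediction, which the algorithm of [1] constrains. Let $\beta(P)$ be the mass of the smaller group. If $\beta(P)=0$, we set $\mathrm{Gap}_P=0$ and $1/\beta(P)=\infty$.

**Definition 1.** An *$(m,\varepsilon)$-learner* receives $\alpha\in[0,1]$ and $m$ examples. For all $P$ and $y$, with probability at least $2/3$, it returns $p$ such that
$$\mathrm{Err}_P(p)\le\min_{p':\,\mathrm{Gap}_P(p')\le\alpha}\mathrm{Err}_P(p')+\varepsilon,\qquad \mathrm{Gap}_P(p)\le\alpha+\frac{\varepsilon}{\beta(P)}.\tag{1}$$
A *nominal* learner is defined in the same way, with the unweighted error $P[|p-y|]$ in place of $\mathrm{Err}_P(p)$.

Let $\hat P$ be the empirical distribution. The program of [1], with a slightly relaxed constraint, is
$$\min_p\ \mathrm{Err}_{\hat P}(p)\quad\text{s.t.}\quad\mathrm{Gap}_{\hat P}(p)\le\alpha+\frac{\varepsilon}{4\beta(\hat P)}.\tag{2}$$

A *box* is a product of intervals $\prod_z[u^-(z),u^+(z)]$. For $V\subseteq\mathbb R^Z$, let $V^\delta=V+[-\delta,\delta]^Z$.

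**Definition 2.** The *box entropy* $\mathcal E(V,\delta)$ is $\ln N$, where $N$ is the least number of boxes such that
$$V\subseteq B_1\cup\dots\cup B_N\subseteq V^\delta.$$

The boxes may be as wide as we like, provided they nearly fit inside $V$. Box entropy is at most the metric entropy in the supremum norm, and it is zero when $V$ is a box.

## 3 Characterization

We first state the two bounds. We then reduce the converse to a statement about convex sets, and describe how the boxes are built. The proofs are in the appendix.

### 3.1 Main Results

**Theorem 1.** Let $\varepsilon,\zeta\in(0,1)$. If the sample size is at least
$$\frac{C\Lambda^4}{\varepsilon^2}\Big(d+\mathcal E(\mathcal W,c\varepsilon/\Lambda)+\ln\frac{\Lambda}{\varepsilon\zeta}\Big),$$
then with probability at least $1-\zeta$ every solution of (2) satisfies (1).

The gap does not change when the weights of one group are rescaled. It therefore depends only on the set $\widetilde{\mathcal W}$ obtained by dividing each $w$ by $w(z_a)$ on group $a$.

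**Theorem 2.** Let $m,r\ge1$ be integers, let $\varepsilon\in(0,1)$, and put
$$A=C\,(m\ln 2m)^{1+1/r}\,b^3\,\varepsilon^{-13}.$$

(a) If there is an $(m,\varepsilon)$-learner for the class consisting of the constants $0$ and $1$, then $\mathcal E(\mathcal W,Cr\Lambda\varepsilon)\le A$.

(b) If there is a nominal $(m,\varepsilon)$-learner for every two-element class $\{0,p\}$, then $\mathcal E(\operatorname{conv}\widetilde{\mathcal W},Cr\Lambda\sqrt\varepsilon)\le A$.

Let $m^*$ be the optimal sample complexity at accuracy $\varepsilon\le c/\Lambda$, in the worst case over classes of dimension $d$. Taking $\alpha=1$ and realizable labels gives the usual bound $m^*\ge cd$. Hence, for every $r$,
$$d+\mathcal E(\mathcal W,Cr\Lambda\varepsilon)^{r/(r+1)}\ \lesssim\ m^*\ \lesssim\ d+\mathcal E(\mathcal W,c\varepsilon/\Lambda),$$
where $\lesssim$ hides factors polynomial in $\Lambda$, $b$ and $1/\varepsilon$. A constant factor in accuracy brings the exponent arbitrarily close to one. Taking $r=\lceil\ln 2m^*\rceil$ makes it one, at the price of a logarithmic factor in accuracy. In this sense program (2), which never uses the cover, is nearly optimal for every $\mathcal W$.

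Part (b) gives the corresponding characterization of nominal learning whenever $\widetilde{\mathcal W}$ is convex. For the upper bound, apply the proof of Theorem 1 to $\widetilde{\mathcal W}$ for the gap and to the constant weight for the error. Convexity holds if the groups are reweighted independently, or if $w(z_0)=w(z_1)$ for all $w$.

### 3.2 From Learning to Stability

Let $V\subseteq[0,1]^Z$ be nonempty, compact and convex. Its support function $h(\mu)=\max_{v\in V}\langle v,\mu\rangle$ is convex, positively homogeneous and $1$-Lipschitz in $\ell_1$.

Call $V$ *$(m,\varepsilon)$-auditable* if, for every $\sigma\in\{\pm1\}^Z$ and $t\in\mathbb R$, some test does the following. Given $m$ samples from any distribution $Q$, it distinguishes $h(\sigma Q)\le t-\varepsilon$ from $h(\sigma Q)\ge t+\varepsilon$ with probability at least $2/3$. Here $\sigma Q$ is the coordinatewise product.

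**Lemma 1.** In case (a) of Theorem 2, let $V$ be $\mathcal W/\Lambda$ with the coordinate $z_0$ deleted. Then $V$ is $(m,16\varepsilon)$-auditable. In case (b), let $V$ be $\operatorname{conv}\widetilde{\mathcal W}/\Lambda$ with $z_0,z_1$ deleted. Then $V$ is $(m,80\sqrt\varepsilon)$-auditable.

In statements about $V$, we write $Z$ for its index set. A *measure* is a nonnegative vector $\gamma$ on $Z\times\{+,-\}$, with parts $\gamma_+,\gamma_-$ and total mass $|\gamma|$. We put $h(\gamma)=h(\gamma_+-\gamma_-)$. A measure is *pure* if its two parts have disjoint supports. Let $S^k\gamma$ be the random measure obtained by replacing each coordinate $x$ independently by $\mathrm{Poi}(kx)/k$.

Call $V$ *$(n,\varepsilon)$-stable* if every pure $\gamma$ satisfies
$$\mathbb E\,h(S^n\gamma)\le h(\gamma)+\varepsilon(1+|\gamma|).$$

**Lemma 2.** If $V$ is $(m,\varepsilon)$-auditable with $\varepsilon<1$, then it is $(n,3\varepsilon)$-stable for $n=\lceil Cm\ln(2m)/\varepsilon^3\rceil$.

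### 3.3 Building the Boxes

**Theorem 3.** Let $V$ be $(n,\varepsilon)$-stable, where $n\ge\varepsilon^{-2}$ is an integer. For every integer $r\ge1$,
$$\mathcal E(V,20r\varepsilon)\le C\,(n/\varepsilon^2)^{1+1/r}\,b^3\varepsilon^{-3}.$$

If $20r\varepsilon\ge1$, the box $[0,1]^Z$ suffices. For the next two lemmas, assume the hypotheses of Theorem 3 and $20r\varepsilon<1$, and set
$$K=\lceil(n/\varepsilon^2)^{1/r}\rceil,\qquad\delta=(3r+8)\varepsilon.$$
For a box $B$, define $B(\gamma)=\langle\gamma_+,u^+\rangle-\langle\gamma_-,u^-\rangle$. This is linear in $\gamma$, and on pure measures it is the support function of $B$. The proof has three steps.

1. For a distribution with random signs, find a box that nearly fits in $V$ and does almost as well as $V$ does on a sample.
2. Apply this to a posterior mean, to obtain a good box from a small sample of any pure distribution.
3. Average these boxes to obtain a cover.

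**Lemma 3.** For every probability measure $\pi$, pure or not, there is a box $B\subseteq V^\delta$ with
$$B(\pi)\ge\mathbb E\,h(S^n\pi)-\frac{nK}{\varepsilon^2}\langle\pi_+,\pi_-\rangle.$$

By duality, the obstacle to such a box is a decomposition of $\pi$ into pure measures of small value. We merge samples from $K$ of these measures, thin the result, and repeat. Merging does not raise the value, by convexity. Thinning raises it little, by stability, as long as few individuals receive both signs. After $r$ rounds we have almost an independent sample from $\pi$, so that sample has small value too.

**Lemma 4.** There is a family of at most $\exp(CnKb^2/\varepsilon^3)$ boxes inside $V^\delta$ such that, for every pure probability measure $\theta$, one of them satisfies $B(\theta)\ge h(\theta)-3\varepsilon$.

**Lemma 5.** Let $U\subseteq\mathbb R^Z$ be convex and let $\delta,\eta>0$. Suppose the boxes $B_1,\dots,B_N$ lie in $U^\delta\cap[-R,R]^Z$, and $U\subseteq(\operatorname{conv}\bigcup_jB_j)^\eta$. Then
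$$\mathcal E(U,\delta+2\eta)\le\lceil3R^2b/\eta^2\rceil\ln N.$$

## 4 Consequences

**Fewer shifts can need more data.** Let $Z=X\times\{0,1\}$ and $z_a=(x_0,a)$. The set of all $w\in[1,2]^Z$ with $w(z_0)=w(z_1)=1$ has box entropy zero. Now add the requirement $w(x,0)=w(x,1)$ for all $x$. A box inside the $\delta$-neighborhood of the smaller set satisfies $u^+(x,a)-u^-(x,1-a)\le2\delta$ for both $a$, so its sides have length at most $4\delta$. For $\delta<1/4$ it contains at most one of the set's $2^{|X|-1}$ vertices. By Theorem 2(b), for each fixed $r$, even nominal learning at accuracy $c/r^2$ needs $|X|^{r/(r+1)}/\mathrm{polylog}|X|$ samples.

**Shifts can be composed.** Applying one shift after another multiplies the weights. Let $\mathcal W_1\mathcal W_2=\operatorname{conv}\{w_1w_2:w_i\in\mathcal W_i\}$. It is not apparent how to combine two learners, but their boxes can be multiplied.

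**Corollary 1.** Suppose $\mathcal W_1$ and $\mathcal W_2$ both satisfy the hypothesis of Theorem 2(a). For every $r$ and every class of dimension $d$, program (2) learns against $\mathcal W_1\mathcal W_2$ to accuracy $Cr\Lambda^4\varepsilon$ from $(d+m^{1+1/r})\,\mathrm{poly}(\Lambda,b,\ln 2m,1/\varepsilon)$ samples.

**Robustness versus accuracy.** By Theorem 2, a learnable set is a bounded number of fixed reweightings together with free variation inside boxes. Wherever that variation is large, a fair classifier must be nearly constant on each group, and so cannot use the features.

**Proposition 1.** Suppose $\beta(P)>0$, $\mathrm{Gap}_P(p)\le\alpha$, and the box $[u^-,u^+]$ lies in $\mathcal W^\delta$. For each group $a$ there is a constant $c_a$ with
$$P\big[(u^+-u^-)\,|p-c_a|\ \big|\ \text{group }a\big]\le4\Lambda\alpha+8\Lambda^2\delta.$$

## 5 Conclusion and Future Work

The convex sets of bounded weights that admit robust fair learning are, approximately, the unions of few boxes. Reweighting the training data handles all of them. We have not optimized the powers of $b$ and $1/\varepsilon$, and we do not know whether the exponent $1+1/r$ can be replaced by $1$ with only a constant loss in accuracy. Our results concern samples rather than running time. A natural next step is a structure theorem for sets of weights that depend on $P$, such as divergence balls.

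## A Appendix

### A.1 Proof of Theorem 1

Let $n$ be the sample size. A $[0,1]$-valued class of pseudo-dimension $d$, and hence its convex hull, has Rademacher complexity at most $C\sqrt{d/n}$ [23]. Let $1_a$ be the indicator of group $a$, and define
$$\phi_p=(1_0,\,1_1,\,p1_0,\,p1_1,\,|p-y|),\qquad \mathcal T(Q,p)=\{Q[w\phi_p]:w\in\mathcal W\}.$$
The set $\mathcal T(Q,p)\subset\mathbb R^5$ is compact and convex. Its support function at $g$, with $\|g\|_1\le1$, is $\max_wQ[wf]$, where $f=\langle g,\phi_p\rangle$ takes values in $[-1,1]$.

Take an optimal box cover at accuracy $\delta=c\varepsilon/\Lambda$. For every distribution $Q$,
$$\max_wQ[wf]\le\max_jQ[\max(u_j^+f,u_j^-f)]\le\max_wQ[wf]+\delta.$$
For fixed $j$ and $g$, the middle integrand is bounded by $2\Lambda$ and is $2\Lambda$-Lipschitz in $p(z)$. By symmetrization and contraction, the expected supremum over $p$ of its deviation between $P$ and $\hat P$ is at most $C\Lambda\sqrt{d/n}$.

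Apply McDiarmid's inequality, with a union bound over $j$ and a $c\varepsilon/\Lambda^2$-net of directions $g$. With probability at least $1-\zeta/2$, for all $p$, the sets $\mathcal T(P,p)$ and $\mathcal T(\hat P,p)$ are within Hausdorff distance $\eta=\varepsilon/(16\Lambda)$ in the supremum norm. Write $\beta=\beta(P)$ and $\hat\beta=\beta(\hat P)$. By Hoeffding's inequality, $|\beta-\hat\beta|\le\varepsilon/2$ with probability at least $1-\zeta/2$.

The error and the gap are the maxima over $x\in\mathcal T$ of $x_5/(x_1+x_2)$ and $|x_3/x_1-x_4/x_2|$. All these ratios lie in $[0,1]$, and all weights are at least $1/\Lambda$. Therefore
$$|\mathrm{Err}_P-\mathrm{Err}_{\hat P}|\le3\Lambda\eta\le\frac\varepsilon4,\qquad|\mathrm{Gap}_P-\mathrm{Gap}_{\hat P}|\le\frac{\varepsilon}{4\max(\beta,\hat\beta)},$$
the second bound holding when $\hat\beta>0$. When $\hat\beta=0$ the constraint in (2) is void. In both cases the population optimum is feasible for (2), which gives the error bound in (1).

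The gap bound is trivial if $\beta\le\varepsilon$. Otherwise $\hat\beta\ge\beta/2$, and every feasible $p$ has gap at most $\alpha+\varepsilon/(2\beta)+\varepsilon/(4\beta)$. ∎

### A.2 Proof of Lemma 1

Fix $\sigma$ and $t$, and let $Q$ be a distribution on the undeleted coordinates. Since $|h(\sigma Q)|\le1$, we may assume $|t|\le1$. In both constructions, one sample from $Q$ suffices to simulate one example from $P$.

**(a)** Let $P$ be proportional to $Q+\Lambda|t|e_{z_0}$. Choose labels so that $s=2y-1$ equals $\sigma$ off $z_0$ and $s(z_0)|t|=-t$. Then
$$P_w[s]=\frac{\langle w,\sigma Q\rangle-\Lambda t}{Q[w]+\Lambda|t|},$$
and the denominator is at most $2\Lambda$. The constant classifier $\lambda$ has gap zero, and its error under $P_w$ is $\frac12+(\frac12-\lambda)P_w[s]$.

If $h(\sigma Q)\le t-16\varepsilon$, then $P_w[s]\le-8\varepsilon$ for every $w$. So $\mathrm{Err}_P(\lambda)\ge\mathrm{Err}_P(0)+8\varepsilon\lambda$, and a successful learner returns $\lambda\le1/8$.

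If $h(\sigma Q)\ge t+16\varepsilon$, then $P_w[s]\ge8\varepsilon$ for some $w$. So $\mathrm{Err}_P(\lambda)\ge\mathrm{Err}_P(\frac12)+8\varepsilon(\frac12-\lambda)$ for $\lambda\le\frac12$, and a successful learner returns $\lambda\ge3/8$. Comparing $\lambda$ with $1/4$ gives the test.

**(b)** The claim is trivial if $\varepsilon>1/4$. Otherwise put $\kappa=\sqrt\varepsilon/\Lambda$. Let $P(z)=\kappa Q(z)/2$ off $z_0,z_1$, and place the remaining mass on $z_0,z_1$ so that each group has mass $1/2$. To simulate $P$, draw $z\sim Q$ and a uniform group $a$. If $z$ is in group $a$, output it with probability $\kappa$. In all other cases output $z_a$.

Set $p(z_0)=3/4$ and $p(z_1)=1/4$, and set $p(z)=p(z_a)+(-1)^a\sigma(z)/4$ elsewhere in group $a$. For $w\in\widetilde{\mathcal W}$,
$$R_a(w)=p(z_a)+(-1)^a\,\frac{\kappa\,Q[w\sigma1_a]}{4D_a},\qquad D_a=1+\kappa\,Q[(w-1)1_a].$$
Since $|D_a-1|\le\sqrt\varepsilon\le1/2$, we have $|1/D_a-1|\le2\sqrt\varepsilon$. Also $R_0\ge1/2\ge R_1$. Hence $G=\mathrm{Gap}_P(p)$ satisfies
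$$\Big|G-\frac12-\frac{\sqrt\varepsilon}{4}h(\sigma Q)\Big|\le\frac\varepsilon2,$$
and in particular $G\in[1/4,3/4]$.

Run the learner for $\{0,p\}$ with $y\equiv1$ and $\alpha=1/4$. The classifier $\lambda p$ has gap $\lambda G$ and error $1-\lambda P[p]$, where $P[p]\ge1/4$. The optimum is $\lambda^*=1/(4G)\in[1/3,1]$, and a successful learner has $|\lambda-\lambda^*|\le8\varepsilon$. After clipping $\lambda$ to $[1/3,1]$, the number $1/(4\lambda)$ is within $18\varepsilon$ of $G$. This determines $h(\sigma Q)$ within $74\sqrt\varepsilon$. ∎

### A.3 Proof of Lemma 2

A pure probability measure is given by signs $\sigma$ and a distribution $Q$. Put $F(\nu)=h(\sigma\nu)$ for nonnegative $\nu$ on $Z$. Let $\xi=S^kQ$, where $k\ge C(m\ln(2m)/\varepsilon+\varepsilon^{-2})$. We claim that
$$\mathbb EF(\xi)\le F(Q)+3\varepsilon.\tag{3}$$
This implies the lemma. If $|\gamma|\ge\varepsilon$, apply (3) to $\gamma/|\gamma|$ with $k=n|\gamma|$. If $|\gamma|<\varepsilon$, use $\mathbb E\|S^n\gamma-\gamma\|_1\le2\varepsilon$.

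*Matching moments.* Put $s=40m$, $D=\lceil\log_2(8s)\rceil$ and $I=[0,D/(4es)]$. Then $1/k\in I$. By the Markov brothers' inequality, every polynomial $q$ of degree at most $D$ satisfies
$$|q(1/k)-q(0)|\le2\eta\max_I|q|,\qquad\eta=4esD/k.$$
By the Hahn–Banach and Carathéodory theorems, this functional is represented by a finitely supported signed measure $\rho$ on $I$ of total variation at most $2\eta$. Taking $q=1$ shows that its positive and negative parts each have mass at most $\eta$. Thus $\kappa=e_0+\rho_+$ and $\kappa'=e_{1/k}+\rho_-$ have the same moments up to order $D$. For large $C$, $\eta$ is an arbitrarily small multiple of $\varepsilon$.

Using independent Poisson variables, define
$$\nu_\kappa(z)=\kappa(\{0\})Q(z)+\sum_{x>0}x\,\mathrm{Poi}\big(\kappa(\{x\})Q(z)/x\big).$$
In distribution, $\nu_\kappa=Q+J$ and $\nu_{\kappa'}=\xi+J'$, where $J$ and $J'$ are nonnegative and have expected mass at most $\eta$.

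*The samples are close in law.* Given $\nu_\kappa$, draw independent counts $\mathrm{Poi}(s\nu_\kappa(z))$. Unconditionally, the count at $z$ is $\sum_{j\ge1}j\,\mathrm{Poi}(\lambda_jQ(z))$, with all terms independent, where
$$\lambda_j=\frac sj\int e^{-sx}\frac{(sx)^{j-1}}{(j-1)!}\,d\kappa(x).$$
Define $\lambda_j'$ from $\kappa'$ in the same way. Expand the exponential and cancel the matching moments. The total variation distance between the two laws of counts is at most
$$\sum_j|\lambda_j-\lambda_j'|\le s\sum_{i>D}\frac{2^i}{i!}\Big|\int(sx)^i\,d(\kappa-\kappa')\Big|\le2s\sum_{i>D}\Big(\frac D{2i}\Big)^i\le2s\,2^{-D}\le\frac14.$$

*The test would separate them.* Suppose (3) fails, and put $t=F(Q)+3\varepsilon/2$. By the Efron–Stein inequality, $F(\xi)$ and $|\xi|$ have variance at most $1/k$. Normalizing $\nu$ changes $F(\nu)$ by at most $\big||\nu|-1\big|$. By Markov's and Chebyshev's inequalities, for large $C$, each of the following holds with probability at least $0.99$:
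$$|\nu_\kappa|\ge\tfrac12\ \text{ and }\ F(\nu_\kappa/|\nu_\kappa|)\le t-\varepsilon;\qquad|\nu_{\kappa'}|\ge\tfrac12\ \text{ and }\ F(\nu_{\kappa'}/|\nu_{\kappa'}|)\ge t+\varepsilon.$$
When $|\nu|\ge1/2$, the counts total at least $m$ with probability at least $0.99$. Given $\nu$ and the total, the sampled points in random order are independent draws from $\nu/|\nu|$. Running the test on the first $m$ of them distinguishes the two laws with advantage at least $1/3-0.04>1/4$. This is a contradiction. ∎

### A.4 Proof of Lemma 3

For $L\subseteq Z$, let $S_L^k$ apply $S^k$ to the coordinates over $L$ and leave the others unchanged. Put
$$c_L(\gamma)=\sum_{z\in L}\min(\gamma_+(z),\gamma_-(z)).$$

**Partial sampling.** Fix any measure $\gamma$. Let $\gamma'$ equal $\gamma$ outside $L$ and have independent coordinates over $L$. Suppose each of these is distributed as a conditional expectation of the corresponding coordinate of $S^n\gamma$. For example, $\gamma'$ may be $S_L^n\gamma$. Then
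$$\mathbb Eh(\gamma')\le h(\gamma)+\varepsilon(1+|\gamma|)+2c_L(\gamma).\tag{4}$$
To see this, first cancel opposite signs outside $L$, which changes neither value of $h$. At each $z\in L$, delete from both measures the coordinate that is lighter in $\gamma$. This changes each of $h(\gamma)$ and $\mathbb Eh(\gamma')$ by at most $c_L(\gamma)$. Now $\gamma$ is pure, and $\gamma'$ is distributed as a conditional expectation of $S^n\gamma$. Jensen's inequality and stability give (4).

**Duality.** A box lies in $V^\delta$ exactly when $B(\theta)\le h(\theta)+\delta$ for all pure probability measures $\theta$. Keep finitely many of these constraints, including those for all point masses, and maximize $B(\pi)$ subject to them and to $u^-\le u^+$. The feasible region is nonempty and compact. By the finite intersection property, it suffices to prove the claimed lower bound for each such linear program.

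By duality, the optimum equals $\sum_\theta\lambda_\theta(h(\theta)+\delta)$, where $\lambda_\theta\ge0$ and
$$\rho:=\sum_\theta\lambda_\theta\theta=\pi+\nu$$
for a measure $\nu$ with $\nu_+=\nu_-$. Put $M=|\rho|\ge1$, and let $\gamma$ equal $M\theta$ with probability $\lambda_\theta/M$. Then $\gamma$ is pure, has mass $M$, and has mean $\rho$. We must prove
$$\mathbb Eh(S^n\pi)\le\mathbb Eh(\gamma)+\delta M+nK\varepsilon^{-2}\langle\pi_+,\pi_-\rangle.\tag{5}$$
The left side is at most $1$, and $\mathbb Eh(\gamma)\ge h(\rho)=h(\pi)\ge-1$. So (5) holds if $M>1/\varepsilon$, and we assume $M\le1/\varepsilon$.

Define the light individuals by
$$L=\{z:\rho_+(z)+\rho_-(z)\le\varepsilon/(nK)\}.$$
Put $\Psi(\mu)=\mathbb Eh(S_L^n\mu)$, where the expectation is over the sampling only. Let $\bar\gamma_j$ be the average of $K^j$ independent copies of $\gamma$.

**Step 1: the first sample.** Since $\gamma$ is pure, (4) gives
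$$\mathbb E\Psi(\bar\gamma_0)\le\mathbb Eh(\gamma)+2\varepsilon M.$$

**Step 2: merging and thinning.** Let $\xi=S_L^{nK}\bar\gamma_{j+1}$. It is distributed as the average of $K$ independent copies of $S_L^n\bar\gamma_j$. By convexity, $\mathbb Eh(\xi)\le\mathbb E\Psi(\bar\gamma_j)$.

Over $L$, the measure $\xi$ consists of points of weight $1/(nK)$. Keep each with probability $1/K$ and give it weight $1/n$. The result is distributed as $S_L^n\bar\gamma_{j+1}$. A Bernoulli$(1/K)$ variable is a conditional expectation of $X\sim\mathrm{Poi}(1/K)$: condition on the indicator of an event of probability $1/K$ that contains $\{X\ge1\}$. So (4) applies to this thinning, given $\xi$.

For nonnegative integers the minimum is at most the product. Moreover, no single copy of $\gamma$ gives an individual both signs, and distinct copies are independent. Therefore
$$\mathbb Ec_L(\xi)\le nK\sum_{z\in L}\mathbb E[\xi_+(z)\xi_-(z)]\le nK\sum_{z\in L}\rho_+(z)\rho_-(z)\le\varepsilon M/4.$$
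Since $\mathbb E|\xi|=M$, we obtain
$$\mathbb E\Psi(\bar\gamma_{j+1})\le\mathbb E\Psi(\bar\gamma_j)+3\varepsilon M.$$

**Step 3: independence.** The measure $\bar\gamma_r$ averages $J=K^r\ge n/\varepsilon^2$ copies. Generate the part of $S_L^n\bar\gamma_r$ over $L$ as follows. Draw $N\sim\mathrm{Poi}(nM)$ uniform indices in $[J]$, and for each index draw a point from that copy, normalized. Keep the points over $L$, each with weight $1/n$.

Make two changes. In the part outside $L$, replace every copy whose index was drawn by a fresh copy. Among the $N$ points, replace each one whose index appeared earlier by a fresh draw from $\rho/M$. The expected change in $\ell_1$ is at most
$$\frac{2M\,\mathbb EN}{J}+\frac2n\cdot\frac{\mathbb E[N(N-1)]}{2J}=\frac{3nM^2}{J}\le3\varepsilon M.$$
Given $N$ and the indices, the points are now independent draws from $\rho/M$. They are independent of the part outside $L$, whose mean is the restriction of $\rho$. Jensen's inequality gives
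$$\Psi(\rho)\le\mathbb E\Psi(\bar\gamma_r)+3\varepsilon M.$$

**Step 4: removing $\nu$.** The measure $S_L^n\rho$ is distributed as an independent sum of $S_L^n\pi$ and $S_L^n\nu$. The difference of the two parts of $S_L^n\nu$ has mean zero. By Jensen's inequality, $\Psi(\pi)\le\Psi(\rho)$.

**Step 5: the heavy individuals.** Apply (4) to $S_L^n\pi$ and the complement $L^c$. This gives
$$\mathbb Eh(S^n\pi)\le\Psi(\pi)+2\varepsilon+2c_{L^c}(\pi).$$
Since $|L^c|\le MnK/\varepsilon$, the Cauchy–Schwarz inequality yields
$$2c_{L^c}(\pi)\le2\sqrt{|L^c|\langle\pi_+,\pi_-\rangle}\le\varepsilon M+nK\varepsilon^{-2}\langle\pi_+,\pi_-\rangle.$$

Chain the five steps, using Step 2 for $j=0,\dots,r-1$. Apart from the last term of (5), the errors total at most $(2+3r+3+2+1)\varepsilon M=\delta M$. ∎

### A.5 Proof of Lemma 4

Put $t_0=\lceil nK/\varepsilon^3\rceil$, $q=\lceil b/\varepsilon^2\rceil$ and $T=t_0+qn$. A *rule* assigns a box inside $V^\delta$ to every sequence in $(Z\times\{+,-\})^T$. Identifying boxes with their endpoints, the rules form a compact convex set. We first construct a good rule for each finitely supported prior on pure probability measures.

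Draw $\theta$ from the prior, and then draw $X_1,X_2,\dots$ independently from $\theta$. Let $\pi^t=\mathbb E[\theta\mid X_1,\dots,X_t]$, the conditional law of $X_{t+1}$. Let $H_t\in[0,b]$ be its expected entropy. Since $\pi^t$ is a martingale,
$$\mathbb E\,\mathrm{KL}(\pi^s\,\|\,\pi^t)=H_t-H_s\qquad(s\ge t).$$
Thus $H_t$ is nonincreasing, and some $t\in\{t_0,t_0+n,\dots,t_0+(q-1)n\}$ has $H_t-H_{t+n}\le\varepsilon^2$. Fix this $t$ and write $\pi=\pi^t$.

For $i=1,\dots,n$, couple $X_{t+i}$ maximally with a variable $Y_i\sim\pi$, conditionally on all earlier $X$'s and $Y$'s. Given $X_1,\dots,X_t$, the $Y_i$ are independent draws from $\pi$. By Pinsker's inequality, $\Pr(X_{t+i}\ne Y_i)\le\varepsilon/\sqrt2$. Replacing $n$ draws by $\mathrm{Poi}(n)$ draws, each of weight $1/n$, costs at most $n^{-1/2}\le\varepsilon$ in expected $\ell_1$ distance. Hence
$$\mathbb Eh(S^n\pi)\ge\mathbb Eh\Big(\frac1n\sum_{i=1}^ne_{X_{t+i}}\Big)-(1+\sqrt2)\varepsilon\ge\mathbb Eh(\theta)-(1+\sqrt2)\varepsilon,$$
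where the last step is Jensen's inequality given $\theta$.

Let $Q=\theta_++\theta_-$. If $z$ appears among the first $t$ samples, then its sign is known and $\pi_+(z)\pi_-(z)=0$. Otherwise this product is at most $\frac14\mathbb E[Q(z)^2\mid X_1,\dots,X_t]$. Therefore
$$\mathbb E\langle\pi_+,\pi_-\rangle\le\frac14\,\mathbb E\sum_zQ(z)^2(1-Q(z))^t\le\frac1{4t}\le\frac{\varepsilon^3}{4nK}.$$
Let the rule return the box that Lemma 3 gives for $\pi$. By linearity, $\mathbb EB(\theta)=\mathbb EB(\pi)$. The two displays show that this is at least $\mathbb Eh(\theta)-3\varepsilon$.

The quantity $\mathbb E[B(\theta)-h(\theta)]$ is affine in the rule and in the prior. By the minimax theorem, for each finite set of pure probability measures, a single rule satisfies
$$\mathbb E_{X\sim\theta^T}B_X(\theta)\ge h(\theta)-3\varepsilon$$
for all $\theta$ in that set. By compactness, a single rule does so for every $\theta$. It uses at most $(2|Z|)^T=e^{bT}$ boxes, and $T\le CnKb/\varepsilon^3$. ∎

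### A.6 Proof of Lemma 5

Each $v\in U$ is within $\eta$ of a convex combination $\sum_j\lambda_jv_j$ with $v_j\in B_j$. Draw $k=\lceil3R^2b/\eta^2\rceil$ independent indices from $\lambda$. By Hoeffding's inequality and a union bound over $Z$, with positive probability their points average to within $\eta$ of this combination. So $v$ lies in
$$\Big(\tfrac1k(B_{j_1}+\dots+B_{j_k})\Big)^{2\eta}$$
for some indices. There are at most $N^k$ such sets. Each is a box, and each lies in $U^{\delta+2\eta}$ by convexity. ∎

### A.7 Proofs of Theorems 3 and 2

Take the boxes of Lemma 4. Comparing support functions shows that $V$ lies within $3\varepsilon$ of their convex hull. Apply Lemma 5 with $R=2$ and $\eta=3\varepsilon$. Since $\delta+6\varepsilon\le20r\varepsilon$,
$$\mathcal E(V,20r\varepsilon)\le CnKb^3/\varepsilon^5.$$
Now $K\le2(n/\varepsilon^2)^{1/r}$ gives Theorem 3.

For Theorem 2, Lemma 1 provides an $(m,\varepsilon')$-auditable set $V$, with $\varepsilon'=16\varepsilon$ or $\varepsilon'=80\sqrt\varepsilon$. If $\varepsilon'\ge1$, one box suffices. Otherwise Lemma 2 and Theorem 3 give
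$$\mathcal E(V,60r\varepsilon')\le C\big(m\ln(2m)/\varepsilon'^5\big)^{1+1/r}b^3\varepsilon'^{-3}\le A.$$
Multiply the boxes by $\Lambda$ and restore the deleted coordinates, which are constant. ∎

### A.8 Proof of Corollary 1

Take the covers given by Theorem 2(a), at accuracy $\delta=Cr\Lambda\varepsilon$. We may assume $\delta\le1$, since otherwise the claimed accuracy is trivial. The coordinatewise product of a box from each cover is a box. It lies in $[-4\Lambda^2,4\Lambda^2]^Z$ and within $3\Lambda\delta$ of $\mathcal W_1\mathcal W_2$. These products cover every $w_1w_2$. Lemma 5 with $\eta=\Lambda\delta$ gives
$$\mathcal E(\mathcal W_1\mathcal W_2,5\Lambda\delta)\le C\Lambda^2b\,\delta^{-2}\big(\mathcal E(\mathcal W_1,\delta)+\mathcal E(\mathcal W_2,\delta)\big).$$
Apply Theorem 1 with $\Lambda^2$ in place of $\Lambda$. ∎

### A.9 Proof of Proposition 1

Choose $w\in\mathcal W$ within $\delta$ of the center of the box, and put $c_a=R_a(w)$. Fix $a$ and let $I$ be the quantity to be bounded. We may assume $I\ge4\delta$.

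Move the center by $\frac12(u^+-u^-)\operatorname{sign}(p-c_a)$ on group $a$ only. The resulting point is in the box, so some $w'\in\mathcal W$ is within $\delta$ of it. Since $P[w(p-c_a)\mid\text{group }a]=0$, and likewise for the other group,
$$R_a(w')-c_a\ge\frac{I/2-2\delta}{\Lambda},\qquad|R_{1-a}(w')-c_{1-a}|\le2\Lambda\delta.$$
The gaps under $w$ and $w'$ are both at most $\alpha$. Hence $(I/2-2\delta)/\Lambda\le2\alpha+2\Lambda\delta$, which gives $I\le4\Lambda\alpha+8\Lambda^2\delta$. ∎
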